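# THE NUMBER OF STORED CUTS NEEDED TO BOUND ZIGZAGGING IN PROJECTION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection methods in $\mathbb R^n$ are considered in which the current point is projected onto the next convex set, narrowed by at most $m$ stored cuts. A deterministic rule may drop and aggregate the cuts in any way. Zigzagging is the length of the trajectory divided by the distance between its ends. The least $m$ for which zigzagging can be bounded independently of the number $k$ of steps is shown to be $n^2/2+O(n)$. The least $m$ for which it can be made $o(\sqrt k)$ is $n+O(1)$. The upper bounds hold for arbitrary closed convex sets. The lower bounds are worst-case statements, attained on consistent systems of linear inequalities read one at a time. In fixed dimension, the quadratic threshold also decides when the worst-case efficiency can be inverse-linear in the accuracy.

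**Keywords:** convex feasibility, projection methods, zigzagging, surrogate cuts, limited memory.

**Mathematics Subject Classification:** 90C25, 65K05, 90C60.

## 1 Introduction

The aim of this paper is to find how many cuts a projection method must keep in order to avoid zigzagging. Three facts lead to this question.

First, cuts reduce zigzagging. Białoń [3] proved that if the cut based on each step is kept, the zigzagging of $k$ steps is at most $\sqrt k$. This gives accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ iterations, which is no better than the Fejér contraction estimate. He closed by asking whether cuts can improve both bounds in a finite dimension.

Second, the answer is positive if all cuts are kept. The trajectory is then a curve of the kind studied by Manselli and Pucci [10] (see also [7]). Their theorem bounds its zigzagging by $O(n^{(n+1)/2})$. This application to successive projections appears in [1, Theorem 1.3]. However, the subproblems then grow without limit, and limiting their growth was a main concern of [3].

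Third, practical methods select or aggregate cuts [6, 9]. Each projection is determined by at most $n$ cuts, so a store of about $n$ cuts looks sufficient. The usual complexity bounds cannot test this, since they are the same for every size of the store (see, e.g., [8]).

We show that a store of linear size does not suffice, and that there are two thresholds. Let $Z(k)$ be the zigzagging of the first $k$ steps and let $n\ge3$.

| Stored cuts | Result | Reference |
|---|---|---|
| $m\le n-2$ | every rule admits $Z(k)=\sqrt k$ | Example 1 |
| $m=n+4$ | some rule ensures $Z(k)\le1200\,n^4k^{1/2-1/(4n)}$ | Theorem 1 |
| $m\le(n^2-3n+2)/2$ | every rule admits $Z(k)\ge\frac18k^{1/(16n)}$ for arbitrarily large $k$ | Theorem 3 |
| $m=(n^2+7n+4)/2$ | some rule ensures $Z(k)\le(5n)^{10n}$ | Theorem 2 |

The positive results hold for any sequence of closed convex sets, and in particular for the two-solver algorithm of [3]. The negative results concern methods that project the current point and manage their cuts deterministically. They use systems of linear inequalities read one at a time, and are not claimed for exact projections onto two fixed sets. Related techniques are discussed in Section 7.

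**Notation.** The norm is Euclidean and $P_A$ is the projection onto a closed convex set $A$. A *cut* is an affine function $h$ on $\mathbb R^n$, read as the inequality $h(y)\ge0$. For a sequence $x^0,\dots,x^k$ with nonzero steps we use:

$v_t=x^t-x^{t-1}$ – the $t$-th step,

$g_t(y)=\langle v_t,y-x^t\rangle$ – the cut based on this step (the *z-cut* of [3]),

$\ell=\sum_t\|v_t\|$ – the length,

$D=\max_t\|x^t-x^0\|$ – the radius,

$Z(k)=\ell/\|x^k-x^0\|$ – the zigzagging.

## 2 Problem formulation

**Definition 1.** A *rule with memory $m$* starts with an empty list $\mathcal B_0$. After step $t$ it chooses a list $\mathcal B_t$ of at most $m$ cuts. Each must be a nonnegative combination of the cuts in $\mathcal B_{t-1}$, the cut $g_t$ and the constant $1$. The choice may be any function of $x^0,\dots,x^t$.

Let $Q_t$ be the polyhedron defined by $\mathcal B_t$. A sequence *obeys* the rule if $x^t\in Q_{t-1}$ for all $t$. It is *consistent* if some point satisfies all its z-cuts.

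Since $g_t(x^t)=0$, an obeying sequence also has $x^t\in Q_t$. Several rules may run side by side, and their memories then add.

Given closed convex sets $C_1,C_2,\dots$, a rule defines the projection method

$$x^t=P_{C_t\cap Q_{t-1}}x^{t-1}.\tag{1}$$

Iterations that do not move the point are not counted. The sequence (1) obeys the rule, and $g_t\ge0$ on $C_t\cap Q_{t-1}$. By induction, if all $C_t$ contain a set $S$, then no z-cut or stored cut removes a point of $S$.

Conversely, every obeying sequence is produced by (1) with $C_t=\{g_t\ge0\}$. A finite consistent one is thus a single sweep through a consistent system of linear inequalities. In this case, by the Farkas lemma, Definition 1 permits storing *any* inequality valid on $C_t\cap Q_{t-1}$. It therefore covers all ways of selecting and aggregating the available cuts.

## 3 The idea of compressing cuts

A sum of consecutive z-cuts telescopes:

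$$g_{i,j}(y):=\sum_{t=i+1}^jg_t(y)=\frac12\Big(\|y-x^i\|^2-\|y-x^j\|^2-\sum_{t=i+1}^j\|v_t\|^2\Big).\tag{2}$$

Storing the single cut $g_{0,t}$ gives $\|x^k-x^0\|^2\ge\sum\|v_t\|^2$, and hence $Z(k)\le\sqrt k$. So one cut already yields the bound of [3]. Up to $n-2$ cuts yield nothing more.

**Example 1.** (square-root zigzagging) Take any rule with memory $m\le n-2$ and a point $z$ with $\|z-x^0\|^2=k$. At the current point $x$ let $\rho=\|z-x\|\ge1$. Choose a unit vector $u$ orthogonal to $z-x$ and to the gradients of the stored cuts. Make the unit step

$$v=\rho^{-2}(z-x)+\sqrt{1-\rho^{-2}}\;u .$$

The stored cuts hold at $x$ and $z$ and are constant along $u$, so they hold at $x+v$. The new z-cut vanishes at $z$, and $\rho^2$ drops by $1$. Thus $x^k=z$, the sequence is consistent, and $Z(k)=\sqrt k$.

Both positive results use the next two tools. The first lets us compare the length with the radius.

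**Lemma 1.** *Some rule with memory $2$ ensures $D\le2\|x^k-x^0\|$ for every obeying sequence.*

**Proof.** Store $g_{0,t}$ and $g_{0,r}$, where $x^r$ is the first point farthest from $x^0$ so far. By (2), $g_{0,r}(x^k)\ge0$ implies $\|x^k-x^r\|\le\|x^k-x^0\|$. Apply the triangle inequality. ■

The second tool packs many two-sided estimates into few cuts. Let $U$ be a subspace of dimension $p\ge1$. Let unit vectors $\xi_0,\dots,\xi_p$ be the vertices of a regular simplex in $U$ centered at $0$. A *packet on $U$* is a pair of affine maps $c:\mathbb R^n\to\mathbb R$ and $b:\mathbb R^n\to U$, stored as the $p+1$ cuts $c+\langle\xi_i,b\rangle$.

**Lemma 2.** (i) *If $y$ satisfies the cuts of a packet, then $\|b(y)\|\le p\,c(y)$.*

(ii) *Let $w,a$ be affine functions and let $u\in U$, $\|u\|\le1$. The cuts of the packet $(c+w,\,b+au)$ are nonnegative combinations of the cuts of $(c,b)$ and the two cuts $w\pm a$.*

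**Proof.** The simplex has inradius $1/p$, so $\min_i\langle\xi_i,b(y)\rangle\le-\|b(y)\|/p$. This gives (i). For (ii), $w+\langle\xi_i,u\rangle a$ is a convex combination of $w+a$ and $w-a$. ■

## 4 Decreasing zigzagging

**Theorem 1.** *For every $n\ge1$ there is a rule with memory $n+4$ such that every obeying sequence satisfies*

$$Z(k)\le1200\,n^4\,k^{1/2-1/(4n)} .$$

**Proof.** Put $\alpha=1/(4n)$ and $\beta=1/2-\alpha$. We first give a rule with memory $n+2$ for sequences known to have at most $k$ steps and radius at most $1$.

*The rule.* Let $\omega_0=0$ and $\omega_j=k^{-1/2+(2j-1)\alpha}\le1$ for $1\le j\le n$. The steps are grouped into windows, and the windows into phases $j=0,\dots,n$. A window of phase $j$ closes after the first step at which its sum of squared step lengths is at least $\omega_j^2$.

We store the sum $w$ of the z-cuts of the current window, and a packet $(c,b)$ on $\mathbb R^n$, initially zero. Suppose a window closes with displacement $e$. The cut $w$ holds at its last point, so by (2)

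$$\|e\|^2\ge\sum_{\text{window}}\|v_t\|^2\ge\omega_j^2.\tag{3}$$

Put $\hat e=e/\|e\|$ and replace the packet by $(c+w,\,b+w\hat e)$. Lemma 2(ii) with $a=w$ allows this. A phase $j<n$ ends when the sum of $\|e\|$ over its windows reaches $2n^3/\omega_{j+1}$. Phase $n$ does not end.

*No window of phase $n$ closes.* Let $M_j=\sum\|e\|\hat e\hat e^\top$, summed over the closed windows of phase $j$. The linear part $M$ of $b$ is the same sum over all windows closed so far.

By (2), $c\le1/2$ at all points of the sequence. Both ends of a window satisfy the packet in force during that window, so Lemma 2(i) gives $\|Me\|\le n$. For a closed window of phase $j$ and for $i<j$, it follows that

$$\hat e^\top M_i\hat e\le\frac n{\omega_j}\le\frac{\operatorname{tr}M_i}{2n^2}.$$

Hence the positive semidefinite matrices $A_j=M_j/\operatorname{tr}M_j$ satisfy $\operatorname{tr}(A_iA_j)\le1/(2n^2)$ for $i\ne j$. If a window of phase $n$ closed, we would get

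$$\frac{(n+1)^2}{n}\le\operatorname{tr}\big[(A_0+\dots+A_n)^2\big]\le(n+1)\Big(1+\frac1{2n}\Big),$$

which is false. (This is the trace argument of Welch [12].)

*The length.* By (3), the steps that close the windows of a phase $j<n$ have total length at most $2n^3/\omega_{j+1}+2\le4n^3k^\beta$. Phase $0$ has no other steps.

A phase $1\le j<n$ has at most $3n^3/(\omega_j\omega_{j+1})$ windows. The squared lengths of its other steps thus sum to at most $3n^3k^{-2\alpha}$. By the Cauchy–Schwarz inequality, their total length is at most $2n^3k^\beta$. Phase $n$ has length at most $\omega_n\sqrt k=k^\beta$. Altogether $\ell\le7n^4k^\beta$. For a known radius bound $R$, scaling gives $\ell\le7n^4Rk^\beta$.

*Unknown $k$ and $R$.* Treat each epoch of steps $2^s,\dots,2^{s+1}-1$ separately, and let $q$ be its initial point. After the first step of the epoch, set $\rho$ equal to the current distance from $q$. Start the above rule with bounds $2^s$ and $R=3\rho$. Whenever a step leads farther than $2\rho$ from $q$, reset $\rho$ and restart in the same way.

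The values of $\rho$ at least double and do not exceed $2D$, so they sum to at most $4D$. A step that sets a value $\rho$ has length at most $2\rho$. The epoch therefore has length at most $84n^4D\,2^{s\beta}+8D$. Since $\beta\ge1/4$, summing over $2^s\le k$ gives $\ell\le600\,n^4Dk^\beta$. Now add the rule of Lemma 1. ■

## 5 Bounding zigzagging

**Theorem 2.** *For every $n\ge1$ there is a rule with memory $(n^2+7n+4)/2$ such that every obeying sequence satisfies $Z(k)\le(5n)^{10n}$.*

The rule is recursive. It picks the direction in which its packet confines the trajectory least, and leaves the other directions to a rule of lower dimension. A long stretch of trajectory must then oscillate in the chosen direction. The cuts of this oscillation sum to a thin wedge, which is added to the packet.

Fix

$$J=30n^3,\qquad K=32nJ^2,\qquad\Gamma=132nJ^3=3564000\,n^{10}.$$

Since $\log_2\Gamma<22+10\log_2n<30n$, we have

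$$\Gamma^{n^2}<2^J.\tag{4}$$

**Lemma 3.** *For every subspace $U\subset\mathbb R^n$ of dimension $p$ there is a rule $\mathcal R(U)$ with memory $p(p+7)/2$ such that every finite obeying sequence satisfies*

$$\ell\le\Gamma^p(D+V),\qquad\text{where }V=\sum_t\|P_{U^\perp}v_t\|.$$

**Proof.** For $p=0$ we have $\ell=V$, and nothing is stored. Let $p\ge1$ and assume the claim for $p-1$.

*The rule.* It works in stages $i=1,2,\dots$. Stage $i$ begins with a packet $(c_i,b_i)$ on $U$ and an invertible linear map $B_i:U\to U$. Initially $c_1=0$, $b_1=0$ and $B_1=I$. Let $\sigma_i$ be the least singular value of $B_i$, and let $d_i\in U$ be a unit vector with $\|B_id_i\|=\sigma_i$.

Let $\ell_i,D_i,V_i$ be the quantities $\ell,D,V$ for the part of the stage made so far, with the radius measured from the initial point of the stage. Summing over the same steps, put

$$T_i=\sum|\langle v_t,d_i\rangle|,\qquad w_i=\sum g_t,\qquad a_i=\sum\operatorname{sgn}\langle v_t,d_i\rangle\,g_t .$$

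During the stage we store:

- the packet $(c_i,b_i)$,
- the two cuts $w_i\pm a_i$, which are updated by adding nonnegative multiples of $g_t$,
- the cuts of a fresh copy of $\mathcal R(U\cap d_i^\perp)$, started with the stage.

This makes $(p+1)+2+(p-1)(p+6)/2=p(p+7)/2$ cuts.

The stage is completed by the first step after which

$$T_i\ge K(D_i+V_i).\tag{5}$$

We then put $q_i=P_U\nabla a_i/T_i$, so that $\langle q_i,d_i\rangle=1$. With $u_i=B_i^{-\top}q_i/\|B_i^{-\top}q_i\|$, set

$$c_{i+1}=c_i+\frac{\sigma_i}{T_i}w_i,\qquad b_{i+1}=b_i+\frac{\sigma_i}{T_i}a_iu_i,\qquad B_{i+1}=B_i+\sigma_iu_iq_i^\top.\tag{6}$$

Lemma 2(ii) allows this update. The analysis has four steps. The last stage of the sequence may be incomplete.

*1. The length of a stage.* The induction hypothesis gives $\ell_i\le\Gamma^{p-1}(D_i+V_i+T_i)$. Before the last step of a stage we had $T_i\le K(D_i+V_i)$, and that step has length at most $2D_i$. Hence

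$$\ell_i\le\Gamma^{p-1}(K+3)(D_i+V_i).\tag{7}$$

For a complete stage, (5) also gives $\ell_i\le2\Gamma^{p-1}T_i$. Thus $\|q_i\|\le2\Gamma^{p-1}$.

*2. Old stages lose their weight.* We can write $B_{i+1}=(I+\gamma_iu_iu_i^\top)B_i$, where

$$\gamma_i=\sigma_i\|B_i^{-\top}q_i\|\ge\langle B_i^{-\top}q_i,B_id_i\rangle=1 .$$

So $B_{i+1}$ is invertible, $\sigma_{i+1}\ge\sigma_i$, and the determinant at least doubles.

We claim that $\sigma_{i+J}\ge2\sigma_i$ whenever $B_{i+J}$ is defined. Otherwise (6) gives $\|B_{i+J}-B_i\|\le4J\Gamma^{p-1}\sigma_i$, and then

$$2^J\le\det(B_{i+J}B_i^{-1})\le(1+4J\Gamma^{p-1})^p\le\Gamma^{n^2},$$

contrary to (4). Consequently $\sigma_j\le\lambda_{i-j}\sigma_i$ for $j\le i$, where $\lambda_r=2^{-\lfloor r/J\rfloor}$. Note that

$$\sum_{r\ge0}\lambda_r=2J,\qquad\sum_{r\ge0}(r+1)\lambda_r\le4J^2.\tag{8}$$

*3. The packet confines a stage.* Let $i>J$, so that $\sigma_i\ge2$. Let $y,y'$ be points of stage $i$, possibly its initial point. Both satisfy the packet $(c_i,b_i)$.

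If stage $j<i$ leads from $x'$ to $x''$, then (2) gives

$$w_j(y)\le\Big\langle x''-x',\,y-\frac{x'+x''}2\Big\rangle\le D_j(D_j+\dots+D_i).$$

Since $D_j/T_j\le1/K$, we obtain

$$c_i(y),\;c_i(y')\le\frac{\sigma_i}KS_i,\qquad\text{where }S_i=\sum_{j<i}\lambda_{i-j}(D_j+\dots+D_i).$$

On the other hand, by (6),

$$b_i(y)-b_i(y')=(B_i-I)P_U(y-y')+\sum_{j<i}\frac{\sigma_j}{T_j}\langle P_{U^\perp}\nabla a_j,\,y-y'\rangle\,u_j .$$

Here $\|P_{U^\perp}\nabla a_j\|\le V_j\le T_j/K$ and $\|P_{U^\perp}(y-y')\|\le V_i$. Lemma 2(i) and (8) now yield

$$\frac{\sigma_i}2\|P_U(y-y')\|-\frac{2J\sigma_i}KV_i\le\|b_i(y)-b_i(y')\|\le\frac{2n\sigma_i}KS_i .$$

Adding the component in $U^\perp$, we get

$$D_i\le2V_i+\frac{4n}KS_i\qquad(i>J).\tag{9}$$

*4. Summation.* Let $\Sigma=\sum_iD_i$. For a given $l$, at most $r+1$ pairs $j\le l\le i$ have $i-j=r$. So $\sum_iS_i\le4J^2\Sigma$ by (8). For $i\le J$ use $D_i\le2D$. Then (9) gives

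$$\Sigma\le2JD+2V+\Sigma/2,$$

that is, $\Sigma\le4JD+4V$. By (7),

$$\ell\le\Gamma^{p-1}(K+3)(4JD+5V)\le\Gamma^p(D+V).\qquad■$$

**Proof of Theorem 2.** Run $\mathcal R(\mathbb R^n)$, for which $V=0$, together with the rule of Lemma 1. Then $Z(k)\le2\Gamma^n\le(5n)^{10n}$. ■

**Remark 1.** This rule does not need the history of the run. Its state consists of $O(n^3)$ numbers, and its updates use only linear algebra.

**Remark 2.** Aggregation can be avoided at the price of $O(n^3)$ cuts. By Carathéodory's theorem, each cut above is a nonnegative combination of at most $n+1$ z-cuts. These can be chosen among the z-cuts representing the previous list and the new z-cut. Storing them instead only makes $Q_t$ smaller.

## 6 Forcing zigzagging

The rule $\mathcal R(\mathbb R^n)$ spends about $p$ cuts on each dimension $p\le n$. We now show that no rule can save more than $O(n)$ of them.

**Theorem 3.** *Let $n\ge3$, $1\le r\le n-2$ and*

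$$m\le(n-2)+(n-3)+\dots+(n-1-r).$$

*For every rule with memory $m$, every $\varepsilon>0$ and every integer $K\ge12$ there is an obeying sequence $x^0,\dots,x^k$ with the following properties. Its steps have lengths in $[\varepsilon,2\varepsilon)$. All its z-cuts hold at a point within distance $R=3K^{16r-11}\varepsilon$ of $x^0$. Moreover,*

$$Z(k)\ge\frac K8\ge\frac18\,k^{1/(16r)},\qquad k\ge\frac1{24}\Big(\frac R\varepsilon\Big)^{1+1/(16r)} .$$

For $r=n-2$ the condition reads $m\le(n-1)(n-2)/2$.

The construction rests on the following idea. To stop a very fine zigzag inside a hyperplane, the rule must fill part of its store with cuts produced by that zigzag. Few older cuts then remain near the current point. The hyperplane can be turned slightly in a direction orthogonal to all of them. After many such turns no stored cut obstructs its normal, and a much longer step along the normal becomes possible.

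**Moves.** Write points as $(u,\eta)\in\mathbb R^{n-1}\times\mathbb R$ and call $\eta$ the height. For the levels $j=1,\dots,r$ put

$$\tau_j=K^{16(j-1)}\varepsilon,\qquad s_j=K^5\tau_j .$$

The sequence is made of two kinds of moves:

- a *slide of level $j$* along a unit vector $\nu\in\mathbb R^{n-1}$, with displacement $(\pm K\tau_j\nu,\;\tau_j)$,
- a *lift of level $j\ge2$*, with displacement $(0,\Delta_j)$, where $\Delta_j=K^4s_{j-1}=K^{-7}\tau_j$.

Each move is divided into equal steps with lengths in $[\varepsilon,2\varepsilon)$. Call a move *admissible* if its end satisfies the cuts stored at its start. The steps of an admissible move obey the rule. Indeed, each point of the move satisfies those cuts and the z-cuts of the earlier steps of the move.

Every step raises the height. Therefore each z-cut and each nonconstant stored cut can be normalized to the form

$$\phi(u,\eta)=\eta+K\langle p,u\rangle+\text{const},\qquad\|p\|\le1 .$$

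We use this form throughout, call $p$ the *tilt* of $\phi$, and ignore constant cuts. A cut stored at a given time is a convex combination of the cuts stored at any earlier time and the intervening z-cuts, plus a nonnegative constant.

Lifts are always admissible. A slide of level $j$ along $\nu$ from a point $x$ is admissible, with either sign, if every stored cut satisfies

$$|\langle p,\nu\rangle|-\phi(x)/s_j\le K^{-2}.\tag{10}$$

Indeed, its value after the slide is at least $\phi(x)+\tau_j-K^2\tau_j|\langle p,\nu\rangle|$, which by (10) is at least $(1-K^{-3})\phi(x)\ge0$.

**Signs.** Group the slides of each level, in their order, into blocks of $K^4$. Choose the sign of a slide so that its $u$-part has a nonpositive scalar product with the sum of the earlier $u$-parts in its block.

**Lemma 4.** *Suppose that between a point $x$ of the sequence and a later point $x'$ no step belongs to a slide of level above $j$. Then $x'-x=(\delta u,\delta\eta)$ satisfies $K\|\delta u\|\le\delta\eta+s_j$. In particular, $\phi(x')\ge\phi(x)-s_j$ for every normalized cut $\phi$.*

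**Proof.** By the choice of signs, each partial sum of the $u$-parts in a block of level $i$ has norm at most $K^3\tau_i$. By convexity this also holds for sums ending inside a slide.

The contribution of level $i$ to $\delta u$ consists of complete blocks and at most three partial sums, taken with signs. A complete block adds at most $K^4\tau_i$ to $K\|\delta u\|$ and exactly $K^4\tau_i$ to $\delta\eta$. The partial sums add at most $3K^4(\tau_1+\dots+\tau_j)\le s_j$. ■

**Procedures.** Call a stored cut *$j$-tight* if its value at the current point is at most $s_j$. Put

$$n_j=n-1-r+j,\qquad f_1=n_1,\qquad f_j=f_{j-1}+n_j-1,\qquad\theta=K^{-3}.$$

Then $n_r=n-1$, and the assumption on $m$ says that $m<f_r$.

For a subspace $W\subset\mathbb R^{n-1}$ of dimension $n_j$ we define a procedure $E_j(W)$. It slides only along vectors of $W$, at levels at most $j$. It stops only when at least $f_j$ stored cuts are $j$-tight.

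*Procedure $E_1(W)$.* While fewer than $f_1=\dim W$ stored cuts are $1$-tight, choose a unit vector $\nu\in W$ orthogonal to their tilts and make a slide of level $1$ along it.

*Procedure $E_j(W)$, $j\ge2$.* Choose a unit vector $\nu\in W$ and repeat *cycles*. A cycle consists of $K^7$ *turns*, followed by a slide of level $j$ along the current $\nu$. A turn is as follows.

1. Make a lift of level $j$.
2. Run $E_{j-1}(W\cap\nu^\perp)$.
3. If at least $f_j$ stored cuts are $j$-tight, stop.
4. Otherwise at most $f_j-1-f_{j-1}=n_j-2$ stored cuts are $j$-tight but not $(j-1)$-tight. Choose a unit vector $a\in W\cap\nu^\perp$ orthogonal to their tilts. Replace $\nu$ by $\nu'=\sqrt{1-\theta^2}\,\nu+\theta a$.

The vector $a$ exists because $\dim(W\cap\nu^\perp)=n_j-1$.

**Lemma 5.** *All slides made by these procedures are admissible.*

**Proof.** We verify (10) for a slide, assuming that all earlier moves were admissible. For a cut that is not $j$-tight, the left side of (10) is negative for every $\nu$. Together with the choice of $\nu$ in $E_1$, this settles level $1$.

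Let $j\ge2$. Let $\mu$ be the maximum of $0$ and the left sides of (10) over all stored cuts. Always $\mu\le1$. Consider a turn that starts at $x$ with value $\mu$ and ends at $x'$ with value $\mu'$.

A cut stored at $x'$ has the form

$$\phi=\alpha\phi_0+(1-\alpha)\phi_1+\kappa,\qquad0\le\alpha\le1,\quad\kappa\ge0 .$$

Here $\phi_0$, with tilt $p_0$, is a convex combination of the cuts stored at $x$. The function $\phi_1$ is a convex combination of the z-cuts of the turn, so its tilt is orthogonal to $\nu$. Lemma 4 gives $\phi_1(x')\ge-s_{j-1}$. Applied from the end of the lift, it gives $\phi_0(x')\ge\phi_0(x)+\Delta_j-s_{j-1}$. Hence the cut $\phi$ and its tilt $p$ satisfy

$$\phi(x')\ge\alpha\big(\phi_0(x)+\Delta_j\big)-s_{j-1},\qquad|\langle p,\nu\rangle|=\alpha|\langle p_0,\nu\rangle|.\tag{11}$$

Only $j$-tight cuts matter for $\mu'$, and there are two cases.

If $\phi$ is $(j-1)$-tight, then (11) gives $\alpha\le2s_{j-1}/\Delta_j\le\theta$. Therefore $|\langle p,\nu'\rangle|\le2\theta$.

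Otherwise $\langle p,a\rangle=0$. By convexity, $|\langle p_0,\nu\rangle|-\phi_0(x)/s_j\le\mu$. Using $\phi(x')\ge0$, then (11) and $s_{j-1}/s_j\le\theta^3$, we get

$$|\langle p,\nu'\rangle|-\frac{\phi(x')}{s_j}\le\sqrt{1-\theta^2}\,\Big(|\langle p,\nu\rangle|-\frac{\phi(x')}{s_j}\Big)\le\Big(1-\frac{\theta^2}2\Big)\mu+\theta^3 .$$

The two cases together give

$$\max(\mu'-2\theta,0)\le(1-\theta^2/2)\max(\mu-2\theta,0).$$

After $K^7$ turns we thus have $\mu\le2K^{-3}+e^{-K/2}\le K^{-2}$, since $K\ge12$. This is (10). ■

**Proof of Theorem 3.** Run $E_r(\mathbb R^{n-1})$. It never stops, because $f_r>m$. It makes infinitely many moves, each raising the height by an amount between $\tau_1$ and $\tau_r$. End the sequence after the first move at which the total gain in height, $h$, reaches $s_r$. Then $s_r\le h\le s_r+\tau_r$.

By Lemma 4,

$$\|x^k-x^0\|\le h+(h+s_r)/K\le2s_r,$$

and the point $z=x^k+(0,s_r)$ satisfies all z-cuts. Also $\|z-x^0\|\le3s_r=R$.

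It remains to show that slides account for a fixed share of the height. Let $A_j$ and $H_j$ be the heights gained by the slides and the lifts of level $j$, and let $A$ and $H$ be their totals.

The lifts of level $j$ in a complete cycle gain $K^7\Delta_j=\tau_j$, as much as the slide that ends it. Each call of $E_j$ has at most one incomplete cycle. For $j<r$, each call is preceded by its own lift of level $j+1$, and $\Delta_{j+1}\ge2\tau_j$. Hence

$$H_j\le A_j+\tfrac12H_{j+1}\quad(j<r),\qquad H_r\le A_r+\tau_r .$$

Summing gives $H\le2A+2\tau_r$. Thus $s_r\le h\le3A+2\tau_r$, and so $A\ge s_r/4$. It follows that

$$Ks_r/4\le KA\le\ell\le(K+1)h\le2Ks_r .$$

Therefore $Z(k)\ge K/8$ and $k\le\ell/\varepsilon\le K^{16r}$. Finally, $k\ge\ell/(2\varepsilon)\ge KR/(24\varepsilon)$ and $R/\varepsilon\le K^{16r}$, which gives the last claim. ■

## 7 Convergence

**Consequence 1.** (of Theorems 2 and 3) *Let $n\ge3$. Consider the following properties of a rule, each required for all runs of* (1) *in which the sets $C_t$ contain a common nonempty set $S$, with a constant $C$ independent of the run:*

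(a) *$Z(k)\le C$ for all $k$;*

(b) *for every $\varepsilon>0$, at most $C\operatorname{dist}(x^0,S)/\varepsilon$ iterations have $\operatorname{dist}(x^{t-1},C_t)\ge\varepsilon$.*

*For either property, the least memory $m^\star$ of a rule having it satisfies*

$$\frac{n^2-3n+4}2\le m^\star\le\frac{n^2+7n+4}2 .$$

**Proof.** For $z\in S$ we have $g_{0,k}(z)\ge0$, so $\|x^k-z\|\le\|x^0-z\|$ by (2). Hence $\|x^k-x^0\|\le2\operatorname{dist}(x^0,S)$. Since $\operatorname{dist}(x^{t-1},C_t)\le\|v_t\|$, property (a) implies (b), with the constant doubled. Theorem 2 gives (a). Theorem 3, with $r=n-2$, $C_t=\{g_t\ge0\}$ and $K\to\infty$, excludes (b) for $m\le(n-1)(n-2)/2$. ■

The order $1/\varepsilon$ in (b) cannot be improved, since equal collinear steps obey every rule.

**Remark 3.** For $1\le m\le(n-1)(n-2)/2$, Theorem 3 applies with $r=\lceil2m/(n-1)\rceil$. A store whose size is a fixed multiple of $n$ therefore leaves a zigzagging exponent bounded away from zero as $n$ grows.

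We now return to the algorithm of [3]. It seeks a common point of two nonempty closed convex sets $L$ and $N$ in the space $\mathbb R^n$ of the nonlinear variables. Replace its cumulated z-cuts by the cuts stored by the rule of Theorem 2. Starting from $x^0\in L$, an iteration reads

$$y^t=P_Nx^{t-1},\qquad G_t=\{y:\langle y^t-x^{t-1},y-y^t\rangle\ge0\},\qquad x^t=P_{L\cap G_t\cap Q_{t-1}}\,y^t .$$

The algorithm stops if $x^{t-1}\in N$ or if the last set is empty. No cut is ever added to $N$.

**Consequence 2.** (of Theorem 2) *Let $L$ be bounded and $\delta>0$. The algorithm makes at most $(5n)^{10n}\operatorname{diam}(L)/\delta$ steps from points at distance at least $\delta$ from $N$. An empty subproblem proves that $L\cap N=\emptyset$.*

**Proof.** As in [3, Lemma 4], $x^t$ lies on the boundary of $G_t$. Otherwise it would be the projection of $y^t$ onto $L\cap Q_{t-1}$. That set contains $x^{t-1}$, so $\langle x^t-y^t,\,y^t-x^{t-1}\rangle\le0$, a contradiction. Hence, for $y\in L\cap G_t\cap Q_{t-1}$,

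$$\langle y-x^t,\,x^t-x^{t-1}\rangle=\langle y-x^t,\,x^t-y^t\rangle+\langle y-y^t,\,y^t-x^{t-1}\rangle\ge0 .$$

So the iteration is (1) with $C_t=L\cap G_t\supset L\cap N$, which proves the second claim. The first follows from $\|v_t\|\ge\operatorname{dist}(x^{t-1},N)$ and Theorem 2. ■

For an infeasible problem take $\delta=\operatorname{dist}(L,N)$. For a feasible one take $\delta$ to be the value of the regularity function of [3] at the required error. The inverse-quadratic estimates (25) and (26) of [3] then become inverse-linear, with a constant depending on $n$, while the size of the subproblems stays bounded.

Some of the tools used above have precedents. Recursion on the directions in which a localization set is narrow is used in chasing convex bodies [1, 5], and an earlier recursion on the dimension appears in [2]. The simplices method of Yamnitsky and Levin [13] keeps $n+1$ aggregated inequalities and measures progress by a volume. Those methods choose their own trial points. In (1) the next point is dictated by the incoming set, and the rule acts on it only through the stored cuts. Theorem 3 is about this setting and does not apply to them.

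Trade-offs between memory and the number of oracle calls were proved in [4, 11]. They count bits and concern general first-order methods. Here side information is free, and the limit is on the number of inequalities available for forming later cuts.

## 8 Conclusions and further work

About $n$ stored cuts are necessary and sufficient to improve on square-root zigzagging in the worst case. About $n^2/2$ are necessary and sufficient to make zigzagging bounded. With that many, the bound has the form $n^{O(n)}$, as does the bound of Manselli and Pucci for full cumulation. Our constants are large, and no claim about practical performance is made.

Several questions remain. The two thresholds are determined only up to the additive terms $5$ and $5n$. The best zigzagging exponent between them is unknown. Theorem 2 bounds zigzagging measured from the starting point, not that of every fragment of the trajectory. Finally, the lower bounds use the knowledge of the stored cuts and a freely chosen order of the inequalities. Randomized rules, or cuts obtained by exact projections onto two fixed sets, may need less memory.
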